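# Network Calculus Bounds for Time-Sensitive Networks: From One Server to Nested FIFO Tandems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang's $(\alpha,g^x)$ theorem bounds the packet delay at one server by combining a min-plus arrival curve with a max-plus server model. This paper extends it to paths on which a flow shares FIFO queues with other flows. The nodes are $g^x$-servers with affine $g$ and linear $x$, the cross flows are token-bucket constrained with nested paths, and no node is overloaded. The tool is a convex combination of max-plus guarantees, a model that is closed under concatenation and FIFO multiplexing. For a token-bucket flow, it yields an explicit end-to-end bound that is computable in quadratic time.

The bound is the exact worst-case packet delay when the rate left by the cross traffic does not increase along the path, packets may be arbitrarily short, and every burst has room for a maximum-length packet besides the packet under study. For rate-latency nodes, without the condition on the rates, it is the least valid bound that is concave in the burst sizes. In that model, without link shaping, it never exceeds the least upper delay bound (LUDB) or the exponential-size linear programming bound. An example shows that the formula can fail if the paths are not nested.

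## I. Introduction

In Time-Sensitive Networking (TSN), an output port keeps one FIFO queue per traffic class. It chooses among the queues with mechanisms such as strict priority (SP) and the credit-based shaper (CBS). An application needs a delay guarantee for its whole path, along which other flows of the same class join and leave.

Network calculus provides such guarantees through its min-plus and max-plus branches [2], [3]. Jiang [1] introduced the max-plus $g^x$-server, which accounts separately for the length of the packet being served. His main result, [1, Theorem 2], bounds the delay at such a server from a min-plus arrival curve. Mohammadpour, Stai and Le Boudec [4] obtained closely related bounds for service curve elements with a known line rate. These results concern one queue, and adding them over a path charges a burst at every hop.

End-to-end FIFO analysis has mainly used the min-plus branch. The LUDB method of Lenzini, Mingozzi and Stea [5] optimizes residual service curves in nested tandems. It is tight for sink trees [6], but not in general [7]. Bouillard and Stea [8] compute the exact worst case for service curve nodes with a mixed-integer linear program (MILP) of exponential size. Dropping its integer variables gives an exponential-size linear program (ELP). A polynomial-size relaxation with link shaping is given in [9], and LUDB++ [10] adds link shaping to LUDB. All these methods describe the service of a node by a service curve.

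This paper carries the approach of [1] from one server to nested FIFO tandems, keeping track of packet lengths. The contributions are:

- A server model, the mixed $g^x$-server, whose delay bound contains [1, Theorem 2]. Its affine form is closed under concatenation and under FIFO multiplexing with token-bucket traffic, cf. Proposition 1 and Lemmas 1 and 2.
- An end-to-end bound for nested tandems of affine $g^x$-servers with token-bucket cross flows. It allows any arrival curve for the flow of interest and is an explicit formula for a token bucket, cf. Theorem 1.
- A proof that the formula is exact at the packet level under nonincreasing residual rates and mild conditions on bursts and packet lengths. This includes actual SP ports with independent traffic in the other classes, cf. Theorem 2 and Corollary 2.
- For rate-latency nodes without link shaping, a proof that the formula is the least concave bound and is at most both ELP and LUDB, cf. Theorem 3.

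We do not claim exactness for every nested tandem. Outside the cases proved below, the MILP may give a smaller value, and so may methods that use link shaping as additional information.

Section II gives the model and Section III recalls the bounds used for comparison. Section IV develops the server model. Section V proves the end-to-end results, Section VI applies them to SP and CBS, and Section VII concludes.

## II. System Model

### A. Packets and Servers

In a FIFO system, packet $n\ge1$ has length $l(n)\in(0,l^M]$, arrival time $a(n)$ and departure time $d(n)\ge a(n)$. Both times refer to the last bit and are nondecreasing in $n$. We write
$$L(m,n)=\sum_{k=m}^{n-1}l(k),\qquad \bar l(n)=l^M-l(n).$$

For a function $\beta$ on $[0,\infty)$, let $\beta^\downarrow(v)=\inf\{t:\beta(t)\ge v\}$ and $\beta^\uparrow(v)=\sup\{t:\beta(t)\le v\}$. A packet flow has arrival curve $\alpha$ if and only if
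$$a(n)-a(m)\ge\alpha^\downarrow(L(m,n+1))\quad\text{for all }m\le n;\tag{1}$$
see [4, Eq. (6)]. For a token bucket $(\sigma,\rho)$, this reads $L(m,n+1)\le\sigma+\rho(a(n)-a(m))$.

A $g^x$-server [1] satisfies
$$d(n)\le\max_{m\le n}\{a(m)+g(L(m,n))\}+x(l(n)),\tag{2}$$
and is *exact* if equality holds. We call it an *$(R,T,s)$-node* if
$$g(v)=v/R+T,\qquad x(v)=sv,\qquad T\ge0,\quad 0\le s\le 1/R.$$
The case $s=0$ is equivalent to offering the rate-latency service curve $R(t-T)^+$ to packetized traffic [1, Lemma 1]. The case $s=1/R$ is the guaranteed rate server [11].

### B. Nested Tandems

A tandem consists of FIFO nodes $h=1,\dots,H$. Node $h$ is an $(R_h,T_h,s_h)$-node for the aggregate of its flows. Simultaneous arrivals may be queued in any order that preserves the order of the packets coming from the previous node.

There are $F$ flows. Flow $f$ traverses the interval of nodes $[i_f,j_f]$, called its path. Flow $0$, the flow of interest, has path $[1,H]$. The others are *cross flows*, and cross flow $f$ conforms to a token bucket $(\sigma_f,\rho_f)$ on entering node $i_f$. All bursts and rates of these flows are positive. The tandem is *nested* if any two paths are disjoint or one contains the other.

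Let $\mathcal C_h$ be the set of cross flows at node $h$. The *residual rates* are
$$\bar R_h=R_h-\sum_{e\in\mathcal C_h}\rho_e,\qquad \bar R=\min_h\bar R_h.$$
We assume $\bar R>0$ throughout.

## III. Existing Delay Bounds

### A. One Server

Suppose that the input has arrival curve $\alpha$ and that the system is a $g^x$-server with $x(w)\le g(v+w)-g(v)$ for all $v,w$. Then [1, Theorem 2] bounds every packet delay by
$$\sup_{v\ge0}\{g(v)-\alpha^\downarrow(v)\}.\tag{3}$$

### B. FIFO Tandems

LUDB [5] starts from the curves $R_h(t-T_h)^+$ and works outward through the nested paths. It concatenates subsystems by min-plus convolution $\otimes$. It removes a cross flow $f$ with the FIFO residual curve [3, Proposition 6.2.1]
$$\beta'(t)=\big(\beta(t)-\sigma_f-\rho_f(t-\tau_f)\big)^+\,\mathbf 1\{t>\tau_f\},\tag{4}$$
replaced by a nondecreasing lower bound when necessary. The horizontal distance between the arrival curve of flow $0$ and the final curve is then minimized over all $\tau_f\ge0$.

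ELP [8] maximizes the delay subject to linear constraints on samples of the cumulative processes. We need only two facts about it: it is a valid bound, and the bursts $\sigma_f$ occur only in the right-hand sides of its constraints.

## IV. The Mixed $g^x$-Server

### A. Definition and Delay Bound

**Definition 1.** A FIFO system is a *mixed $g^x$-server* if there are finitely many weights $p_k\ge0$ with sum $1$, and functions $g_k$ and $x$, such that for all $n$,
$$d(n)\le\sum_kp_k\max_{m\le n}\{a(m)+g_k(L(m,n))\}+x(l(n)).$$

**Proposition 1.** *If the input of a mixed $g^x$-server has arrival curve $\alpha$, the delay of a packet of length $l$ is at most*
$$x(l)+\sum_kp_k\sup_{v\ge0}\{g_k(v)-\alpha^\downarrow(v+l)\}.\tag{5}$$

*Proof.* The weights sum to $1$, so $a(n)$ can be subtracted inside each maximum. Apply (1) and put $v=L(m,n)$. ∎

With one component and $x(l)\le g(v+l)-g(v)$, the bound (5) is at most (3).

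From now on the $g_k$ are linear. Put
$$W_n(\lambda)=\max_{m\le n}\{a(m)+\lambda L(m,n)\},\qquad\lambda\ge0.$$
Then $W_n(0)=a(n)$, and
$$W_m(\lambda)+\lambda'L(m,n)\le W_n(\lambda')\quad\text{for }m\le n,\ \lambda\le\lambda'.\tag{6}$$

We encode slopes and weights as a random variable $\Lambda\ge0$ with finitely many values. This is only notation for weighted sums, and all guarantees are deterministic.

**Definition 2.** A FIFO system has *type* $(\Lambda,C,\xi)$, where $\xi\ge0$, if for all $n$,
$$d(n)\le \mathbb E\,W_n(\Lambda)+C-\xi\,\bar l(n).\tag{7}$$
The *profile* of the type is $\psi(\delta,v)=\mathbb E\max\{\delta,\Lambda v\}$, for $\delta,v\ge0$.

An $(R,T,s)$-node has type $(1/R,\,T+sl^M,\,s)$.

### B. Concatenation and FIFO Multiplexing

**Lemma 1.** *Let a system of type $(\Lambda_1,C_1,\xi_1)$ feed one of type $(\Lambda_2,C_2,\xi_2)$, and let $0\le p\le\Pr(\Lambda_2=0)$. The concatenation has a type $(\Lambda,\,C_1+C_2,\,\xi_2+p\xi_1)$ with profile*
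$$\psi(\delta,v)=\psi_2(\psi_1(\delta,v),v).$$
*Moreover, $\max\Lambda\le\max\{\max\Lambda_1,\max\Lambda_2\}$ and $\Pr(\Lambda=0)\ge\Pr(\Lambda_1=0)\Pr(\Lambda_2=0)$. The number of positive values of $\Lambda$ is at most the sum of those numbers for $\Lambda_1$ and $\Lambda_2$.*

*Proof.* The function $u(y)=\mathbb E\max\{y,\Lambda_1\}$ is continuous and nondecreasing, and $u(y)\ge y$. Let $y(\lambda)$ be the least $y\ge0$ with $u(y)\ge\lambda$. Then
$$y(\lambda)\le\lambda,\qquad u(y(\lambda))=\max\{u(0),\lambda\}.\tag{8}$$

Let $b(n)$ be the departure times from the first system, and define $W_n^b$ like $W_n$ with $b$ in place of $a$. Fix $\lambda$ and put $y=y(\lambda)$. For $m\le n$, the inequalities (7), $\lambda\le u(y)$ and (6) give
$$
\begin{aligned}
b(m)+\lambda L(m,n)&\le C_1+\mathbb E\big[W_m(\Lambda_1)+\max\{y,\Lambda_1\}L(m,n)\big]\\
&\le C_1+\mathbb E\,W_n(\max\{y,\Lambda_1\}).
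\end{aligned}
$$
The last expression therefore bounds $W_n^b(\lambda)$. For $\lambda=0$ we have $y=0$ and $W_n^b(0)=b(n)$, so by (7) we may also subtract $\xi_1\bar l(n)$.

Take $\Lambda_1,\Lambda_2$ independent and set
$$\Lambda=\max\{\Lambda_1,y(\Lambda_2)\}.$$
Averaging over $\lambda=\Lambda_2$ in (7) for the second system gives the stated type. The claims about the values of $\Lambda$ follow from its definition and $y(\lambda)\le\lambda$.

The profile identity is trivial for $v=0$, so by homogeneity take $v=1$. By (8) and the monotonicity of $u$,
$$\mathbb E\max\{\delta,\Lambda\}=\mathbb E\,u(\max\{\delta,y(\Lambda_2)\})=\mathbb E\max\{u(\delta),\Lambda_2\}.$$
This equals $\psi_2(\psi_1(\delta,1),1)$. ∎

**Lemma 2.** *Let a FIFO system have type $(\Lambda,C,\xi)$ for an aggregate that contains a token-bucket $(\sigma,\rho)$ flow, where $\rho\max\Lambda<1$. Given $\Lambda=\lambda$, let $\Lambda'$ be $0$ with probability $\lambda\rho$ and $\lambda/(1-\lambda\rho)$ otherwise. For the remaining traffic, the system has type $(\Lambda',\,C+\sigma\mathbb E\Lambda,\,\xi)$, and*
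$$\psi'(\delta,v)=\psi(\delta,v+\rho\delta),\qquad \Pr(\Lambda'=0)=\Pr(\Lambda=0)+\rho\,\mathbb E\Lambda.$$

*Proof.* Let $a$, $L$ and $W_n$ refer to the remaining traffic. Fix its packet $n$, and any packet $q$ of the aggregate that is not behind $n$. Let $t$ be the arrival time of $q$, and let $m$ be the first packet of the remaining traffic that is not ahead of $q$. Then $m\le n$ and $t\le a(m)$.

The aggregate volume $v$ from $q$ up to, but excluding, $n$ is at most $L(m,n)+\sigma+\rho(a(n)-t)$. For each value $\lambda$ of $\Lambda$,
$$
\begin{aligned}
t+\lambda v&\le\lambda\sigma+\lambda\rho\,a(n)+(1-\lambda\rho)a(m)+\lambda L(m,n)\\
&\le\lambda\sigma+\lambda\rho\,W_n(0)+(1-\lambda\rho)\,W_n\Big(\frac{\lambda}{1-\lambda\rho}\Big).
\end{aligned}
$$
Maximizing over $q$ and averaging over $\lambda$ gives the type. The profile follows from
$$\lambda\rho\delta+\max\{(1-\lambda\rho)\delta,\lambda v\}=\max\{\delta,\lambda(v+\rho\delta)\}.$$
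The value of $\Pr(\Lambda'=0)$ is immediate from the definition. ∎

Unlike (4), Lemma 2 has no free parameter to optimize.

## V. End-to-End Delay Bound Analysis

### A. The Bound

For $1\le i\le H$, put $\kappa(i,h)=0$ for $h<i$. For $h\ge i$, put
$$\kappa(i,h)=\max\Big\{\kappa(i,h-1),\ \frac{1+\sum_{e\in\mathcal C_h}\rho_e\,\kappa(i,i_e-1)}{R_h}\Big\}.\tag{9}$$
Let $\kappa_f=\kappa(i_f,j_f)$. Also put $\chi_0=0$ and
$$\chi_h=s_h+\frac1{R_h}\sum_{e\in\mathcal C_h}\rho_e\,\chi_{i_e-1}.\tag{10}$$
If the sums are updated as flows enter and leave, these numbers take $O(H(H+F))$ arithmetic operations.

Informally, $\kappa(i,h)$ is the time over which a unit burst entering at node $i$ can be spread when it leaves node $h$. A flow that joins in between inserts traffic in proportion to the spread it meets. This is the dispersion effect of a FIFO link recalled in [12]. Bounds that are linear in the bursts were previously obtained for sink trees [6].

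**Theorem 1.** *Consider a nested tandem as in Section II.*

*(i) For flow $0$, the tandem has a type $(\Lambda,C,\chi_H)$ with*
$$C=\sum_h(T_h+s_hl^M)+\sum_{f\ne0}\kappa_f\sigma_f .$$
*The variable $\Lambda$ is computed by Lemmas 1 and 2. It has at most $H$ positive values, $\max\Lambda\le1/\bar R$, and $\mathbb E\Lambda=\kappa_0$. If flow $0$ has arrival curve $\alpha$, its packets of length $l$ have delay at most*
$$C-\chi_H(l^M-l)+\mathbb E\sup_{v\ge0}\{\Lambda v-\alpha^\downarrow(v+l)\}.\tag{11}$$

*(ii) If flow $0$ conforms to a token bucket $(\sigma_0,\rho_0)$ with $\rho_0\le\bar R$, this bound equals*
$$\hat D(l)=\sum_h(T_h+s_hl^M)+\sum_f\kappa_f\sigma_f-\kappa_0\,l-\chi_H(l^M-l),\tag{12}$$
*where the second sum includes flow $0$.*

*Proof.* **Blocks.** We use the nesting decomposition of [5]. A *block* is an interval $[i,j]$ with a set $\mathcal I$ of cross flows, called inner flows, whose paths lie in $[i,j]$. Every other flow that visits the interval is a *through flow* and traverses all of it. The block is thus a FIFO system for its through traffic. Blocks are built by three steps:

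- **(N)** Take one node, with $\mathcal I=\emptyset$.
- **(C)** Concatenate two adjacent blocks that have the same through flows.
- **(M)** Move into $\mathcal I$ a cross flow $f$ whose path is exactly $[i,j]$.

These steps build every path $P$, with all cross flows contained in $P$ as inner flows. To see this, partition $P$ into its maximal proper subpaths and the nodes that they leave uncovered. Build the former by induction and the latter by (N). By nestedness, the through flows of each piece are the flows whose paths contain $P$. Concatenate the pieces, then apply (M) to each cross flow with path $P$. For $P=[1,H]$, only flow $0$ remains as a through flow.

**Two recursions.** Given a block and $\delta,v,w\ge0$, start from $\delta_{i-1}=z_{i-1}=\delta$ and set, for $i\le h\le j$,
$$
\delta_h=\max\Big\{\delta_{h-1},\ \frac{v+\sum_{e\in\mathcal I\cap\mathcal C_h}\rho_e\delta_{i_e-1}}{R_h}\Big\},\qquad
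z_h=s_hw+\frac{v+\sum_{e\in\mathcal I\cap\mathcal C_h}\rho_ez_{i_e-1}}{R_h}.
$$
Write $z_j=p\delta+\mu v+\xi w$. In step (C), the output of each recursion on the first block is its input $\delta$ on the second. In step (M), $v$ is replaced by $v+\rho_f\delta$. The coefficients $(p,\mu,\xi)$ of the new block are therefore
$$
\begin{aligned}
\text{(N)}\quad&(0,\ 1/R_h,\ s_h),\\
\text{(C)}\quad&(p_1p_2,\ \mu_2+p_2\mu_1,\ \xi_2+p_2\xi_1),\\
\text{(M)}\quad&(p+\rho_f\mu,\ \mu,\ \xi).
\end{aligned}\tag{13}
$$

A through flow $e$ has $i_e\le i$, so its term in (9) vanishes. For $(\delta,v,w)=(0,1,0)$ we thus have $\delta_h=\kappa(i,h)$. Also $z_h\le\delta_h$ by induction, so
$$\delta_j=\kappa(i,j)\ge\mu.\tag{14}$$

**Induction.** For a block, let $\varrho$ be $\bar R$ plus the total rate of its through cross flows, and let
$$C=\sum_{h=i}^j(T_h+s_hl^M)+\sum_{f\in\mathcal I}\kappa_f\sigma_f.\tag{15}$$
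We claim that the block has a type $(\Lambda,C,\xi)$, with $\xi$ from (13), such that:

- (a) $\psi(\delta,v)=\delta_j$;
- (b) $\varrho\max\Lambda\le1$;
- (c) $\Pr(\Lambda=0)\ge p$;
- (d) $\Lambda$ has at most $j-i+1$ positive values.

By (a) and (14), $\mathbb E\Lambda=\psi(0,1)=\kappa(i,j)\ge\mu$.

For (N), take $\Lambda=1/R_h$ and note that $\varrho\le R_h$. For (C), apply Lemma 1 with $p=p_2$, which (c) permits.

For (M), let $\varrho>0$ refer to the new block. Every old value $\lambda$ satisfies $\lambda(\varrho+\rho_f)\le1$. Hence $\lambda\rho_f<1$ and $\varrho\lambda/(1-\lambda\rho_f)\le1$. Lemma 2 applies and gives (a), (b) and (d). The constant increases by $\sigma_f\mathbb E\Lambda=\kappa_f\sigma_f$. The probability of $0$ increases by $\rho_f\mathbb E\Lambda\ge\rho_f\mu$, which gives (c).

**Conclusion.** For the whole tandem, $\varrho=\bar R$. Taking $(\delta,v,w)=(0,0,1)$ shows that $\xi=\chi_H$. This proves the type in (i), and Proposition 1 gives (11).

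For (ii), we have $\alpha^\downarrow(v)=(v-\sigma_0)^+/\rho_0$, $l\le\sigma_0$ and $\Lambda\le1/\rho_0$. The supremum in (11) is therefore $\Lambda(\sigma_0-l)$, and (12) follows. ∎

### B. Tightness at the Packet Level

Call an $(R,T,s)$-node *sharp* if, for every finite input and every $\varepsilon>0$, it can behave so that
$$d(n)\ge a(1)+L(1,n)/R+T+s\,l(n)-\varepsilon\quad\text{for all }n.\tag{16}$$
An exact server is sharp, and it preserves packet order because $s\le1/R$. Hence a node that is constrained only by (2) is sharp. Section VI shows that SP ports are sharp too.

**Theorem 2.** *In the setting of Theorem 1(ii), let the nodes be sharp, with behaviors that can be chosen independently, and allow all packet lengths in $(0,l^M]$. Fix $l\in(0,l^M]$. Suppose that*
$$\bar R_1\ge\bar R_2\ge\dots\ge\bar R_H,$$
*that $\sigma_f\ge l^M$ for every cross flow, and that $\sigma_0\ge l^M+l$. Then $\hat D(l)$ is the supremum of the delays of the length-$l$ packets of flow $0$.*

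The rate condition holds, for example, for identical and equally loaded nodes, whatever the nesting pattern.

*Proof.* We first show that the second term always attains the maximum in (9). Fix $i$ and write $k_h=\kappa(i,h)$. The claim is clear for $h=i$. If it holds at $h-1$, then
$$1=\bar R_{h-1}k_{h-1}+\sum_{e\in\mathcal C_{h-1}}\rho_e(k_{h-1}-k_{i_e-1}).$$
All terms are nonnegative, and a flow entering at $h$ would contribute zero. Replacing $\bar R_{h-1}$ by $\bar R_h$ and $\mathcal C_{h-1}$ by $\mathcal C_h$ therefore cannot increase the right-hand side. This gives
$$R_hk_{h-1}\le1+\sum_{e\in\mathcal C_h}\rho_ek_{i_e-1},$$
which is the claim at $h$. Consequently $\mu=\kappa(i,j)$ in every block.

Next, take a block, a finite through input with $l(1)=l^M$, and $\varepsilon>0$. We show that its nodes and inner flows can behave so that, for all $n$,
$$d(n)\ge C+(1-p)a(1)+p\,a(n)+\mu L(1,n)-\xi\bar l(n)-\varepsilon,\tag{17}$$
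with the constants of (13) and (15). Property (c) above shows that $0\le p\le1$.

For (N), this is (16).

For (C), apply (17) to the first block, with output times $b(n)$. Since $\bar l(1)=0$, we have $b(1)\ge C_1+a(1)-\varepsilon$. Now apply (17) to the second block with input $b$. The coefficients of $b(1)$ and $b(n)$ are nonnegative, so their lower bounds can be substituted. This gives (17) with the coefficients in (13) and error $2\varepsilon$.

For (M), let flow $f$ send a burst of size $\sigma_f$ at time $a(1)$, beginning with a packet of length $l^M$. Let it then send a packet of small length $\eta$ every $\eta/\rho_f$ time units, until the last through packet arrives. Break ties in favor of $f$. This conforms to its token bucket. The merged input starts at $a(1)$ with a maximum-length packet, and its volume ahead of through packet $n$ is at least
$$L(1,n)+\sigma_f+\rho_f(a(n)-a(1))-\eta .$$
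Apply (17) to the merged input. Then $p$ increases by $\rho_f\mu$, the constant by $\mu\sigma_f=\kappa_f\sigma_f$, and the error by $\mu\eta$. Since $\varepsilon$ and $\eta$ are arbitrary, the induction is complete.

Finally, let flow $0$ send one burst of size $\sigma_0$, with first packet of length $l^M$ and last packet $n$ of length $l$. Then $a(n)=a(1)$ and $L(1,n)=\sigma_0-l$. By (17), $d(n)-a(n)\ge\hat D(l)-\varepsilon$. ∎

### C. Optimality for Rate-Latency Nodes

We now drop the condition on the residual rates and take $s_h=0$ for all $h$. In the setting of Theorem 1(ii), let $D^*(\boldsymbol\sigma)$ be the worst-case delay of flow $0$, as a function of the vector of bursts. The worst case is over all packet lengths and all behaviors allowed by the model. Theorem 1 gives
$$D^*(\boldsymbol\sigma)\le B(\boldsymbol\sigma):=\sum_hT_h+\sum_f\kappa_f\sigma_f.\tag{18}$$

Put $\kappa_f(h)=\kappa(i_f,\min\{h,j_f\})$, and call $f$ *active* at $h$ if $\kappa_f(h)>\kappa_f(h-1)$. A set of flows is *aligned* if it has an ordering with the following property: whenever $f$ is active at $h$, so is every later flow $e$ of the set with $i_e\le h$. A single flow always forms an aligned set.

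**Lemma 3.** *For every aligned set $\mathcal S$,*
$$D^*(\boldsymbol\sigma)\ge\sum_hT_h+\sum_{f\in\mathcal S}\kappa_f\sigma_f.$$

The proof is in Appendix A.

**Theorem 3.** *In the setting of Theorem 1(ii), let $s_h=0$ for all $h$.*

*(i) If the set of all flows is aligned, then $D^*=B$.*

*(ii) Every concave function $U$ on $(0,\infty)^F$ with $U\ge D^*$ satisfies $U\ge B$. In particular, $B$ is at most the ELP bound without link shaping.*

*(iii) $B$ is at most LUDB.*

*Proof.* Part (i) follows from (18) and Lemma 3.

For (ii), fix $\boldsymbol\sigma$ and $0<\varepsilon<1$, and put $S=\sum_f\kappa_f\sigma_f$. With $\mathbf 1_f$ the unit vector of coordinate $f$, let
$$\boldsymbol\sigma^{(f)}=\varepsilon\boldsymbol\sigma+(1-\varepsilon)(S/\kappa_f)\mathbf 1_f .$$
Lemma 3 with $\mathcal S=\{f\}$ gives $U(\boldsymbol\sigma^{(f)})\ge\sum_hT_h+(1-\varepsilon)S$. The vector $\boldsymbol\sigma$ is the convex combination of the $\boldsymbol\sigma^{(f)}$ with weights $\kappa_f\sigma_f/S$. By concavity, the same lower bound holds for $U(\boldsymbol\sigma)$. Let $\varepsilon\to0$. This applies to ELP because the value of a maximizing linear program is concave in its right-hand side.

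Part (iii) is proved in Appendix B. ∎

**Corollary 1.** *In the setting of Theorem 3, suppose that all flows enter at node $1$. Then*
$$D^*=\sum_hT_h+\sum_f\frac{\sigma_f}{\min_{h\le j_f}R_h}.$$

*Proof.* Here (9) gives $\kappa(1,h)=1/\min_{k\le h}R_k$. Ordering the flows by nondecreasing $j_f$ shows that they are aligned. ∎

### D. Comparison

Take four nodes with $R_h=3$ and $T_h=s_h=0$. Let there be cross flows on $[1,2]$, on $[3,4]$, and on each single node, and let all flows have rate $1$. From (9), the values $\kappa(1,h)$ are $1/3$, $4/9$, $17/27$ and $56/81$. Thus
$$B=\tfrac{56}{81}\sigma_0+\tfrac49\big(\sigma_{[1,2]}+\sigma_{[3,4]}\big)+\tfrac13\sum_h\sigma_{[h,h]}.$$

Let the cross bursts tend to zero. Lemma 3 shows that $B$ is then exact. In the parametrization of [5], LUDB minimizes the sum of one slack $u_f\ge0$ per flow. Each node $h$ imposes $3u_{[h,h]}+2u_P+u_0\ge\sigma_0$, where $P$ is the two-node path containing $h$. Averaging the four constraints shows that the sum is at least $\sigma_0$, and $u_0=\sigma_0$ attains this. Table I collects the values.

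**Table I. Delay bounds for the four-node example**

| Method | Bound |
|---|---|
| (3) summed over the nodes, with propagated token buckets | at least $\frac43\sigma_0$ |
| LUDB | $\sigma_0$ |
| Theorem 1 (exact) | $\frac{56}{81}\sigma_0$ |

Keeping the term $x$ gives a further gain. An analysis by rate-latency curves represents node $h$ by $R_h(t-T_h-s_hl^M)^+$, that is, as an $(R_h,T_h+s_hl^M,0)$-node. Assume the rate and burst conditions of Theorem 2, and apply that theorem to these nodes with $l\to0$. Every delay bound for the flow that uses only these curves and the token buckets, including the MILP, is then at least
$$\sum_h(T_h+s_hl^M)+\sum_f\kappa_f\sigma_f .$$
Since $s_h\le1/R_h$, comparing (9) and (10) gives $\chi_H\le\kappa_0$. Hence (12) is smaller than this value by at least $\chi_Hl^M$, for every $l$. The gain is positive whenever $s_H>0$.

### E. The Role of Nestedness

The bound (18) can fail without nestedness. Take $(R_1,R_2,R_3)=(3,3,2)$ and $T_h=s_h=0$, with cross flows $f$ on $[1,2]$ and $e$ on $[2,3]$. All three flows have rate $1$, $\sigma_f=18$, and the other two bursts tend to zero. Then $B\to18\cdot\frac49=8$.

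Use exact servers and short packets. The following values are limits as the packet lengths tend to zero.

1. At time $0$, flow $f$ sends its burst and all flows start sending at rate $1$. The flow-$0$ packet sent at time $18$ leaves node $1$ at time $18$ and node $2$ at time $24$.
2. Flow $f$ is silent during $(18,36)$ and sends another burst of $18$ at time $36$. The flow-$0$ packet just behind this burst leaves node $1$ at time $42$.
3. Between these two packets, node $3$ serves $18$ units of flow $0$ and $24$ units of flow $e$.

The second packet therefore leaves no earlier than $24+42/2=45$, so its delay is at least $9$.

A non-nested tandem can still be treated by splitting flows until it is nested, as is done for LUDB [7]. Theorem 1 then applies with any token buckets that are valid at the splitting points.

## VI. End-to-End Bounds for SP and CBS

Consider a queue at a non-preemptive SP port with link rate $c$. The higher-priority traffic conforms to a token bucket $(\sigma_u,\rho_u)$ with $\sigma_u>0$ and $\rho_u<c$, or is absent, in which case $\sigma_u=\rho_u=0$. Lower-priority packets have length at most $l^{M_l}$.

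**Proposition 2.** *The queue is an $(R,T,s)$-node with*
$$R=c-\rho_u,\qquad T=\frac{\sigma_u+l^{M_l}}{c-\rho_u},\qquad s=\frac1c.\tag{19}$$
*It is sharp if the other classes are subject to no further constraints.*

The first assertion follows the argument of [1, Theorem 3], with the length of the packet retained.

*Proof.* Let packet $n$ start transmission at time $b$. Let $t\le b$ be the last time at which the link started a lower-priority packet or ended an idle period. All packets of this or a higher class that start in $[t,b]$ arrived no earlier than $t$. If $m$ is the first packet of this class among them, then $t\le a(m)$ and
$$c(b-t)\le l^{M_l}+L(m,n)+\sigma_u+\rho_u(b-t).$$
Solving for $b$ and adding $l(n)/c$ gives (19).

For sharpness, start a lower-priority packet of length $l^{M_l}$ at time $a(1)-2\eta$. Release the burst $\sigma_u$ at time $a(1)-\eta$, followed by higher-priority packets of length $\eta'$ at rate $\rho_u$. Packet $n$ cannot start while any of these is waiting. Hence
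$$c\,(b-a(1)+2\eta)\ge l^{M_l}+L(1,n)+\sigma_u+\rho_u(b-a(1))-\eta'.$$
For small $\eta$ and $\eta'$, this gives (16) for all $n$. ∎

A highest-priority CBS queue with idle slope $I$ is an $(I,\,l^{M_l}/c,\,1/c)$-node [1, Theorem 5(i)]. If its link carries no other class, it is an exact $(I,0,1/c)$-node [1, Theorem 4(i)], and hence sharp. Theorems 1 and 2 now give the following.

**Corollary 2.** *The bounds of Theorem 1 hold for nested tandems of SP queues and highest-priority CBS queues, with the parameters above. The bound (12) is the exact worst case for the actual ports if, in addition:*

- *the rate, burst and packet-length conditions of Theorem 2 hold;*
- *the other classes at each SP port are constrained only as above, independently of the other ports; and*
- *the CBS links carry no other class.*

For one SP port without cross flows, (12) becomes
$$\frac{\sigma_0+\sigma_u+l^{M_l}-l}{c-\rho_u}+\frac lc .$$
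At the minimum packet length, this is the bound of [1, Theorem 3].

## VII. Concluding Remarks

Convex combinations of affine max-plus guarantees are preserved by both operations needed to analyze a nested FIFO tandem. This extends the single-server bound of [1] to an end-to-end bound that requires no optimization for token-bucket traffic. The bound is exact under the conditions of Theorem 2 or Theorem 3(i). For rate-latency nodes in a nested tandem, any improvement that uses the same information must be non-concave in the bursts.

Three questions are left open: the exact delay in the remaining nested tandems, a comparable formula for overlapping paths, and the use of link shaping for the cross flows.

## Appendix

### A. Proof of Lemma 3

Fix $0<\eta<\min\{l^M,\min_f\sigma_f\}$. For each $f\in\mathcal S$, divide the amount $\sigma_f-\eta$ into small *slices*. List all slices as $q=1,\dots,Q$, following the aligned order of their flows. Let slice $q$ have owner $f_q$ and size $w_q$. For $0\le h\le H$ and $1\le q\le Q+1$, define
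$$t_h(q)=\sum_{k=1}^hT_k+\sum_{q'<q}w_{q'}\,\kappa_{f_{q'}}(h).$$

For each flow $e$, slice $q$ carries one packet of length
$$w_q\big(\mathbf 1\{e=f_q\}+\rho_e\,\kappa_{f_q}(i_e-1)\big),\tag{20}$$
which is omitted if this length is zero. Choose the slices so small that all these lengths are at most $\eta$. An extra slice $Q+1$ carries only a flow-$0$ packet of length $\eta$.

Let each packet of slice $q$ enter every node $h$ on its path at $t_{h-1}(q)$ and leave it at $t_h(q)$. Order the packets by slice, and by flow index within a slice. Since $t_h(q)$ is nondecreasing in both $h$ and $q$, this schedule is causal and FIFO.

*Token buckets.* Take $q\le q'$. By (20), the packets of flow $e$ in slices $q,\dots,q'-1$ have total length at most
$$\sigma_e-\eta+\rho_e\big(t_{i_e-1}(q')-t_{i_e-1}(q)\big).$$
Its packet in slice $q'$ adds at most $\eta$. So (1) holds.

*Server guarantees.* Consider a packet $n$ of slice $q$ at node $h$. If no earlier slice has an owner that is active at $h$, then $t_h(q)=t_{h-1}(q)+T_h$. In this case (2) holds with $m=n$.

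Otherwise, let $q_0<q$ be the first slice with an active owner. Then
$$t_h(q)=t_{h-1}(q_0)+T_h+\sum_{q_0\le q'<q}w_{q'}\kappa_{f_{q'}}(h).$$
By alignment, each owner in this sum either enters after node $h$ or is active at $h$. In the first case its term is zero. In the second case, the second term attains the maximum in (9), so by (20) the slice has volume $R_hw_{q'}\kappa_{f_{q'}}(h)$ at node $h$. The sum is therefore at most $L(m,n)/R_h$, where $m$ is the first packet of slice $q_0$ at this node. So (2) holds again.

The last packet enters at $t_0(Q+1)=0$. It leaves at $\sum_hT_h+\sum_{f\in\mathcal S}\kappa_f(\sigma_f-\eta)$. Let $\eta\to0$. ∎

### B. Proof of Theorem 3(iii)

Fix the parameters $\tau_f$. Each block then has a LUDB curve $\beta$, as well as the constant $C$ and profile $\psi$ from the proof of Theorem 1.

Call $(\delta_k,v_k)_{k=1}^K$, with $K\ge0$, a *chain* if $\delta_k\ge0$, $v_k>0$, and $\delta_k/v_k$ is nonincreasing. We claim that for every block and every chain,
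$$C+\sum_{k=1}^K\psi(\delta_k,v_k)\le\max_{0\le j\le K}\Big\{\sum_{k\le j}\delta_k+\beta^\uparrow\Big(\sum_{k>j}v_k\Big)\Big\}.\tag{21}$$
Replacing $\beta$ by a lower bound can only increase the right-hand side.

**(N).** Here $C=T_h$, $\psi(\delta,v)=\max\{\delta,v/R_h\}$ and $\beta^\uparrow(v)=T_h+v/R_h$. The indices with $\delta_k\ge v_k/R_h$ form an initial segment. Choose $j$ to be its length.

**(C).** The pairs $(\psi_1(\delta_k,v_k),v_k)$ form a chain, because $\psi_1(\delta,v)/v$ is nondecreasing in $\delta/v$. Apply (21) for the second block to this chain, obtaining an index $j$. Then apply (21) for the first block to the first $j$ original pairs. The claim follows from
$$\beta_1^\uparrow(v)+\beta_2^\uparrow(v')\le(\beta_1\otimes\beta_2)^\uparrow(v+v'),$$
which holds because $(\beta_1\otimes\beta_2)(t+t')\le\beta_1(t)+\beta_2(t')$.

**(M).** The pairs $(\delta_k,v_k+\rho_f\delta_k)$, followed by $(0,\sigma_f)$, form a chain. Apply (21) for the old block to it. By Lemma 2, its left-hand side equals the left-hand side for the new block and the original chain.

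The maximum is attained at some $j\le K$, since the term for $K+1$ is at most the term for $K$. Put $\Delta=\sum_{j<k\le K}\delta_k$ and $v=\sum_{j<k\le K}v_k$. The maximum is then
$$\sum_{k\le j}\delta_k+\beta^\uparrow(v+\rho_f\Delta+\sigma_f).$$
Take any $t$ with $\beta(t)\le v+\rho_f\Delta+\sigma_f$. If $t\le\tau_f+\Delta$, then $t\le\Delta+(\beta')^\uparrow(0)$, because $\beta'(\tau_f)=0$. Otherwise (4) gives $\beta'(t)\le v$, so $t\le(\beta')^\uparrow(v)$. The maximum is thus bounded by the term for $K$ or the term for $j$ in (21) for the new block. This proves the claim.

Applying (21) to the whole tandem and the single pair $(0,\sigma_0)$ gives $B\le\beta^\uparrow(\sigma_0)$. The final curve $\beta$ is nondecreasing. For $t>0$, the inequality $\beta(t+y)\ge\sigma_0+\rho_0t$ therefore forces $t+y\ge\beta^\uparrow(\sigma_0)$. Letting $t\to0$ shows that the horizontal distance is at least $B$. This holds for every choice of the $\tau_f$. ∎
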